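\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\xs}{x^\star}
\newcommand{\lin}[1]{\langle #1\rangle}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{The Price of Robust Convergence:\\ Tight Lower Bounds for Adaptive SGD under Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stepsizes AdaSPS and AdaSLS of Jiang and Stich are robust: SGD converges at the rate $1/\sqrt T$ on smooth convex problems, and linearly if the problem happens to be interpolated and strongly convex. Their guarantee in the second case is $\cO(\kappa^2\log(1/\epsilon))$ iterations, where $\kappa$ is the condition number, while non-robust stepsizes need $\cO(\kappa\log(1/\epsilon))$. We determine how much of this loss is unavoidable.
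First, we keep the assumption of bounded iterates. Every robust stepsize computed from gradient norms and line-searches needs $\Omega(\kappa^2)$ iterations, and AdaSLS is optimal among the non-increasing ones. For non-increasing stepsizes with arbitrary local information, a class that contains AdaSPS, the optimal complexity is $\Theta(\kappa^{3/2}\log(1/\epsilon))$, and we give a new stepsize that attains it.
Second, we drop bounded iterates and allow every algorithm that samples components. If the noise is measured by the $p$-th moment of the losses at the solution, the optimal complexity is $\Theta(\kappa^{2p/(3p-2)}+\kappa\log(1/\epsilon))$. Robustness therefore costs $\kappa^2$ samples under the usual noise measure $p=1$, and it is free exactly when $p\ge2$.
\end{abstract}

\section{Introduction}

The right stepsize for stochastic gradient descent (SGD) depends on whether the model can fit all the data. If it can, the problem is called interpolated. The stochastic Polyak stepsize (SPS)~\cite{sps} and stochastic line-search (SLS)~\cite{sls} then solve strongly convex problems in $\cO(\kappa\log(1/\epsilon))$ iterations. If it cannot, these methods stall at a noise floor and the stepsize has to decay, as in DecSPS~\cite{decsps}.

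Jiang and Stich~\cite{js} call a method \emph{robust} if it handles both cases without being told which one holds. They prove that their stepsizes AdaSPS and AdaSLS have this property. Their result has two qualifications. Under interpolation, their bounds exceed those of SPS by a factor of order $L\|x_0-\xs\|^2$ divided by the initial loss, which turns $\kappa$ into $\kappa^2$. Without interpolation, their general convex bound needs a projection or bounded iterates, and they suggest that this may be unavoidable.

We ask whether these qualifications come from the two stepsizes or from robustness itself. The obstacle is that an ill-conditioned interpolated problem can imitate a noisy problem whose solution is close to the starting point. A robust method must move cautiously for as long as the imitation lasts. How long it lasts depends on what the method observes, and this leads to different powers of $\kappa$ for different families of methods.

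\subsection{Main contributions}

Table~\ref{tab:summary} collects the results.
\begin{itemize}
\item In Section~\ref{sec:rules}, we study stepsizes that satisfy the non-interpolated guarantee proved in~\cite{js}. Those based on gradient norms and line-searches need $\Omega(\kappa^2)$ iterations under interpolation, even with restarts or randomization. Non-increasing stepsizes need $\Omega(\kappa^{3/2}\log(1/\epsilon))$ iterations even with exact optimal values, full gradients and Hessians. A new Polyak-type stepsize, DistSPS, attains this bound. It keeps the guarantee of AdaSPS without interpolation and replaces the extra factor under interpolation by its square root.
\item In Section~\ref{sec:all}, we find the optimal trade-off for arbitrary sampling algorithms on unbounded domains. An error of $\delta(LR^2+\sigma_p^2)$ on all convex problems is compatible with an error of order
\[
LR^2\big/\min\{T,\ \delta T^{2-1/p}\}
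\]
under interpolation, and with nothing better. Here $T$ is the number of samples, $R$ the initial distance and $\sigma_p^2$ the $L^p$ norm of the losses at the solution. For $p=1$, no algorithm has both the rate $1/\sqrt T$ in general and a faster rate under interpolation. The matching algorithm chooses between two SGD runs by an asymmetric validation test.
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Robust on} & \textbf{Methods} & \textbf{Lower bound} & \textbf{Attained by}\\
\midrule
bounded iterates & line-search & $\kappa^2$ & AdaSLS (constant $\epsilon$)\\
bounded iterates & line-search, non-increasing & $\kappa^2\log\frac1\epsilon$ & AdaSLS~\cite{js}\\
bounded iterates & local, non-increasing & $\kappa^{3/2}\log\frac1\epsilon$ & DistSPS (this work)\\
\midrule
all problems, $p=1$ & all & $\kappa^2+\kappa\log\frac1\epsilon$ & Algorithm~\ref{alg} (this work)\\
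all problems, $1<p<2$ & all & $\kappa^{2p/(3p-2)}+\kappa\log\frac1\epsilon$ & Algorithm~\ref{alg} (this work)\\
all problems, $p\ge2$ & all & $\kappa\log\frac1\epsilon$ & Algorithm~\ref{alg} (this work)\\
\bottomrule
\end{tabular}
\caption{Number of samples, up to constant factors, that a method with rate $\cO(1/\sqrt T)$ on convex problems needs to reach $\E\|x-\xs\|^2\le\epsilon R^2$ on interpolated strongly convex problems. The lower bound in the last row is standard.}
\label{tab:summary}
\end{table}

\subsection{More related work}

Optimal rates near interpolation are known when the method can be tuned to the noise level~\cite{sst,ws}. Vaswani et al.~\cite{vdb} adapt to unknown noise on strongly convex problems with exponentially decreasing stepsizes. They also show that SLS multiplied by a decaying sequence can miss the solution. Xie et al.~\cite{xie} prove linear convergence of AdaGrad-Norm. Negative results for Polyak stepsizes appear in~\cite{od}, and for AdaGrad in~\cite{ou}. These lower bounds concern particular stepsizes, whereas ours cover every member of a class.

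The closest lower bounds for general algorithms are due to Carmon and Hinder~\cite{ch}, Attia and Koren~\cite{ak}, and Khaled and Jin~\cite{kj}. They show that no algorithm competes with tuned SGD when both the distance and the scale of the stochastic gradients are unknown. Theorem~\ref{thm:all} borrows their device of a rare component that is missing from the sample (see~\cite[Theorem 3]{ch}). Our benchmark asks for less than tuned SGD at every noise level. It asks for untuned SGD in general and for a fast rate at zero noise. We find the exact price of this benchmark for every moment assumption. The constructions of Section~\ref{sec:rules} have bounded noise and use no rare components.

DistSPS takes its distance term from the DoG stepsize of Ivgi et al.~\cite{dog}. Validation with distance-dependent corrections is used for parameter-free optimization by Lawrence et al.~\cite{lawrence}. Lemma~\ref{lem:offset} is in the spirit of the offset inequalities of Liang et al.~\cite{offset}.

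\section{Problem setup and background}

\subsection{Notations}

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\R^d$. Each $f_i$ is convex and $L$-smooth, and $f$ has a minimizer $\xs$ with value $f^\star$. We subtract constants so that $\inf f_i=0$. A method that reads function values thus knows the exact optimal value of each component. Indices $i_t$ are sampled independently and uniformly, and SGD is
\[
x_{t+1}=x_t-\eta_tg_t,\qquad g_t=\nabla f_{i_t}(x_t),\qquad \bar x_T=\tfrac1T\textstyle\sum_{t<T}x_t .
\]
We write $R=\|x_0-\xs\|$, and $\kappa=L/\mu$ if $f$ is $\mu$-strongly convex. For $p\in[1,\infty]$, let
\[
\sigma_p^2=\Bigl(\frac1n\sum_{i=1}^nf_i(\xs)^p\Bigr)^{1/p},
\]
with the maximum for $p=\infty$. The optimal objective difference used in~\cite{sps,decsps,js} is $\sigma_1^2=f^\star$. Interpolation means $\sigma_1=0$.

\subsection{SGD with AdaSPS and AdaSLS}

With the constants recommended in~\cite{js}, the two stepsizes are
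\begin{align*}
\text{(AdaSPS)}\quad&\eta_t=\min\Biggl\{\frac{f_{i_t}(x_t)}{c_p\|g_t\|^2\sqrt{\sum_{s\le t}f_{i_s}(x_s)}},\ \eta_{t-1}\Biggr\},&&c_p=\frac1{\sqrt{f_{i_0}(x_0)}},\\
\text{(AdaSLS)}\quad&\eta_t=\min\Biggl\{\frac{\gamma_t}{c_l\sqrt{\sum_{s\le t}\gamma_s\|g_s\|^2}},\ \eta_{t-1}\Biggr\},&&c_l=\frac2{\sqrt{\gamma_0}\,\|g_0\|}.
\end{align*}
Here $\gamma_t$ is the Armijo stepsize, for which we take the parameters $\rho=1/2$ and $\gamma_{\max}=1/L$. The initial value is $\eta_{-1}=+\infty$. Using $\eta_{-1}=1/L$ leaves the stepsize bounds of~\cite{js}, and hence the following results, unchanged.

Suppose the iterates are projected onto a convex set of diameter $D$ that contains $x_0$ and $\xs$. The proof of~\cite[Theorem 1]{js} shows that $\sum_{t<T}\lin{g_t,x_t-\xs}\le\tau\bigl(\sum_{t<T}f_{i_t}(x_t)\bigr)^{1/2}$ on every sample path. Here $\tau$ is any constant that bounds $2c_pLD^2+1/c_p$ for AdaSPS, or $\sqrt2(2c_lLD^2+1/c_l)$ for AdaSLS. It deduces that
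\begin{equation}\label{eq:js1}
\sum_{t<T}\E[f(x_t)-f^\star]\le\tau^2+\tau\sigma_1\sqrt T .
\end{equation}
Under interpolation and without projection, \cite[Theorems 2 and 6]{js} give
\begin{equation}\label{eq:js2}
\E f\Bigl(\frac1T\sum_{t=1}^Tx_t\Bigr)\le\E[\Gamma]\,\frac{LR^2}T,\qquad
\E\|x_{T+1}-\xs\|^2\le\E\Bigl[\Bigl(1-\frac1{\kappa\Gamma}\Bigr)^T\Bigr]R^2 ,
\end{equation}
where $\Gamma=4LR^2/f_{i_0}(x_0)$ for AdaSPS and $\Gamma=32L^2R^2/\|g_0\|^2$ for AdaSLS. For SPS, the corresponding factor is an absolute constant.

\section{Robust stepsizes with bounded iterates}\label{sec:rules}

In this section, we determine how small the factor $\Gamma$ can be for a stepsize that retains~\eqref{eq:js1}. The proofs are in Appendix~\ref{sec:proofs}.

\subsection{Problem classes and stepsize rules}

We fix the units so that an unlucky first sample plays no role. A problem is \emph{normalized} if $L=1$ and every $i$ satisfies $f_i(x_0)\le1$ and $\|\nabla f_i(x_0)\|\ge c_0$. The small absolute constant $c_0>0$ is chosen in Appendix~\ref{sec:pf-ls}.

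Let $\cI_\kappa$ be the class of normalized interpolated problems for which $f$ is $1/\kappa$-strongly convex. On this class $R^2\le2\kappa$, so~\eqref{eq:js2} gives the complexity $\cO(\kappa^2\log(1/\epsilon))$.

A normalized problem is \emph{confined} if some compact convex set of diameter at most $8$ contains $x_0$ and $\xs$ and is mapped into itself by $x\mapsto x-\eta\nabla f_i(x)$ for all $i$ and all $\eta\in[0,1]$. On such a problem the iterates and the noise are bounded, and projecting onto this set has no effect.

A \emph{stepsize rule} chooses $\eta_t\in[0,1]$ after $i_t$ has been drawn. It may use randomness that is independent of the samples. It is not told $R$ or $\mu$. We distinguish two kinds of information.
\begin{itemize}
\item A \emph{line-search rule} observes the profiles
\[
\varphi_s(\gamma)=f_{i_s}(x_s-\gamma g_s)-f_{i_s}(x_s),\qquad\gamma\in[0,1],\quad s\le t .
\]
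These determine $\|g_s\|^2=-\varphi_s'(0)$ and the outcome of every Armijo test. Fixed schedules, SLS, AdaSLS and AdaGrad-Norm are of this kind, with or without restarts.
\item A \emph{local rule} observes in addition the indices $i_0,\dots,i_t$, the iterates $x_0,\dots,x_t$, and the restrictions of all components to the unit balls around these iterates. AdaSPS and DecSPS are non-increasing local rules.
\end{itemize}
The cap $1/L=1$ on steps and trial steps is a normalization. For a larger fixed cap $\gamma_{\max}$, one divides the hard instances by $\gamma_{\max}$, and the constants, including $c_0$, then depend on $\gamma_{\max}$.

\begin{definition}\label{def:rule}
Let $C\ge1$. A stepsize rule is $C$-robust if $\sum_{t<T}\E[f(x_t)-f^\star]\le C\sqrt T$ for every confined problem and every $T\ge1$.
\end{definition}

On normalized problems, $c_p$ and $c_l$ lie between positive absolute constants. By~\eqref{eq:js1}, AdaSPS and AdaSLS with $\eta_{-1}=1$ are $C$-robust for an absolute constant $C$.

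\subsection{Lower bounds}

\begin{theorem}[Line-search rules]\label{thm:ls}
There is an absolute constant $c>0$ with the following property. For every $C$-robust line-search rule and every $\kappa\ge C/c$, there is a problem in $\cI_\kappa$ on which
\[
\E\|x_T-\xs\|^2\ge cR^2\quad\text{and}\quad\E f(\bar x_T)\ge c\qquad\text{for }1\le T\le c\kappa^2/C^2 .
\]
If the rule is non-increasing, then on the same problem
\[
\E\|x_T-\xs\|^2\ge c\exp\Bigl(-\frac{C^2T}{c\kappa^2}\Bigr)R^2\qquad\text{for all }T .
\]
\end{theorem}

The linear rate of AdaSLS is therefore optimal among non-increasing robust line-search rules. Since $R^2\le2\kappa$, the convex bound $\cO(R^4/T)$ in~\eqref{eq:js2} cannot be improved to $o(R^4)/T$ by any robust line-search rule.

The proof constructs a confined problem and an interpolated problem on which every observed profile is the same linear function. The rule then follows one schedule on both. Robustness on the first limits the sum of the stepsizes to $\cO(\sqrt T)$, while progress on the second requires a sum of order $\kappa$.

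Local rules can tell these two problems apart. They still pay a polynomial price if the stepsize cannot increase.

\begin{theorem}[Non-increasing local rules]\label{thm:mono}
There is an absolute constant $c>0$ with the following property. For every $C\ge1$ and $\kappa\ge C^2/c$, there is a least-squares problem in $\cI_\kappa$ with $n=d=2$ on which every $C$-robust non-increasing local rule satisfies
\[
\E\|x_T-\xs\|^2\ge c\exp\Bigl(-\frac{C^2T}{c\kappa^{3/2}}\Bigr)R^2\qquad\text{for all }T,
\]
and $\E f(\bar x_T)\ge c$ for $1\le T\le c\kappa^{3/2}/C^2$.
\end{theorem}

Here the two problems agree near the starting point. A robust rule needs about $\kappa$ iterations to leave this region. By then its stepsize has fallen to about $\kappa^{-1/2}$.

\subsection{Proposed method and convergence rates}

\textbf{DistSPS.} The last construction suggests that the decay should stop once the iterates begin to travel. Given $r>0$ and $\eta_{-1}\in[1/L,+\infty]$, we set
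\begin{equation}\tag{DistSPS}
\eta_t=\min\Bigl\{\frac{f_{i_t}(x_t)}{\|g_t\|^2},\ \frac{r_t}{\sqrt{G_t}},\ \eta_{t-1}\Bigr\},\qquad
G_t=\sum_{s\le t}\|g_s\|^2,\quad r_t=\max\Bigl\{r,\max_{s\le t}\|x_s-x_0\|\Bigr\}.
\end{equation}
A fraction with denominator zero counts as $+\infty$, and a zero gradient leaves the iterate unchanged. The next theorem does not assume a normalized problem.

\begin{theorem}[DistSPS]\label{thm:dist}
(a) Suppose the iterates are projected onto a compact convex set of diameter $D$ that contains $x_0$ and $\xs$. With $\tau=r+D^2/r$,
\[
\sum_{t<T}\E[f(x_t)-f^\star]\le3L\tau^2+3\tau\sigma_1\sqrt{LT}.
\]
(b) Suppose the problem is interpolated and no projection is used. With $\Gamma'=\max\{2,3R/r\}$,
\[
\E f(\bar x_T)\le\Gamma'\,\frac{LR^2}T,\qquad\text{and}\qquad
\E\|x_T-\xs\|^2\le\Bigl(1-\frac1{\kappa\Gamma'}\Bigr)^TR^2\quad\text{if $f$ is strongly convex.}
\]
\end{theorem}

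With $r=\eta_{-1}=1$, DistSPS is an $\cO(1)$-robust non-increasing local rule, and $\Gamma'=\cO(\sqrt\kappa)$ on $\cI_\kappa$. It matches Theorem~\ref{thm:mono}.

\textbf{Discussion.} Like AdaSPS, the method can be run without knowing $L$. Take $\eta_{-1}=+\infty$ and let $r=f_{i_0}(x_0)/\|g_0\|$ be the length of the first Polyak step. The proof of (b) applies conditionally on $i_0$ from the first iterate on. It gives~\eqref{eq:js2} with the factor $\Gamma$ of AdaSPS replaced by $\cO(\sqrt\Gamma)$. The choice $r=R$ would remove the factor altogether, so the lower bounds depend on $R$ being unknown.

\section{Robust algorithms without bounded iterates}\label{sec:all}

We now remove all restrictions on the form of the method. A \emph{$T$-sample algorithm} receives $x_0$, $L$, $n$ and $T$ independent uniformly sampled components, each with its index and as an entire function. It returns a possibly random point $\hat x$.

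\begin{definition}\label{def:alg}
A $T$-sample algorithm is $(\delta,p)$-robust if $\E[f(\hat x)-f^\star]\le\delta\,(LR^2+\sigma_p^2)$ on every problem.
\end{definition}

For example, averaged SGD with the stepsize $1/(L\sqrt T)$ is $(2/\sqrt T,1)$-robust for $T\ge4$ (Lemma~\ref{lem:sgd}). The requirement becomes weaker as $p$ grows.

\subsection{Lower bound}

\begin{theorem}[All algorithms]\label{thm:all}
Let $p\in[1,\infty]$, $0<\delta\le1/16$, $R>0$ and $\kappa\ge\max\{1,64\,\delta T^{2-1/p}\}$. Consider the noiseless problem on $\R$ with $x_0=0$ and $f_1(x)=\dots=f_{2T}(x)=\frac L{2\kappa}(x-R)^2$. On it, every $(\delta,p)$-robust $T$-sample algorithm satisfies
\[
\E|\hat x-\xs|^2\ge\frac{R^2}8,\qquad\E f(\hat x)\ge\frac{LR^2}{16\kappa}.
\]
\end{theorem}

For $p=1$, the conclusion does not depend on the particular form of the bound in Definition~\ref{def:alg}.

\begin{corollary}\label{cor:proj}
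Let $L=1$ and $1/(64T)\le\delta\le1/16$. Suppose a $T$-sample algorithm has expected suboptimality at most $\delta$ whenever $x_0=\xs$ and $\sigma_1\le1$. Then its expected suboptimality is at least $\delta$ on some interpolated problem with $R\le46\,\delta\sqrt T$.
\end{corollary}

Take $\delta=C/\sqrt T$. No algorithm has the rate $\cO(1/\sqrt T)$ in general and $o(1/\sqrt T)$ under interpolation, however the constants depend on upper bounds for $L$, $R$ and $\sigma_1$. Some extra assumption, such as the projection in~\cite{js}, is thus necessary for every sampling algorithm that is to have both rates $1/\sqrt T$ and $1/T$.

\subsection{Algorithm design: an asymmetric validation test}

We compute a cautious candidate $u$ and an aggressive candidate $v$, and then choose between them. A direct comparison of validation losses has noise of order $\sqrt L\,\sigma_1\|v-\xs\|/\sqrt T$, which is too large when $v$ is far away. We therefore ask $v$ to \emph{halve} the validation loss.

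Suppose a bad point $v$ passes this test. Then the sampled derivatives at $\xs$ in the direction of $v$ are mostly of one sign, although their mean is zero. This can be caused only by a few large derivatives being absent or over-represented, and the $p$-th moment controls these.

\begin{algorithm}[ht]
\caption{SGD with asymmetric validation}\label{alg}
\begin{algorithmic}[1]
\Require $x_0$, $L$, $T\ge4$, $K\in[\sqrt T,T]$; every line uses fresh samples
\State run SGD from $x_0$ with stepsize $1/(L\sqrt T)$; let $u$ be the average of iterates $0,\dots,T-1$
\State run SGD from $x_0$ with stepsize $1/L$; let $v$ be the average of iterates $T,\dots,2T-1$
\State for $j=1,2$, let $\hat f_j$ be the average of $T$ sampled components
\State \Return $\hat x=v$ if $2\hat f_j(v)+\frac LK\|v-u\|^2\le\hat f_j(u)$ for both $j$, and $\hat x=u$ otherwise
\end{algorithmic}
\end{algorithm}

\subsection{Convergence and the optimal trade-off}

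\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg} uses at most $5T$ samples and satisfies the following bounds.

(a) On every problem and for every $p\in[1,\infty]$,
\[
\E[f(\hat x)-f^\star]\le\frac{13(LR^2+2\sigma_1^2)}{\sqrt T}+\frac{200K\sigma_p^2}{T^{2-1/p}} .
\]

(b) Under interpolation, $\E f(\hat x)\le26LR^2/K$.

(c) Under interpolation and strong convexity with $16\kappa\le K$, $\E\|\hat x-\xs\|^2\le7e^{-T/(8\kappa)}R^2$.
\end{theorem}

\begin{corollary}[Optimal trade-off]\label{cor:opt}
(a) Let $T^{-1/2}\le\delta\le1/16$ and $K=\min\{T,\delta T^{2-1/p}\}$. Every $(\delta,p)$-robust $T$-sample algorithm has worst-case suboptimality $\Omega(LR^2/K)$ under interpolation. Algorithm~\ref{alg} is $(226\,\delta,p)$-robust and achieves $\cO(LR^2/K)$.

(b) Fix a sufficiently large constant $C$, and consider families of $T$-sample algorithms that are $(C/\sqrt T,p)$-robust. For $\epsilon\le1/10$ and $\kappa\ge512C^2$, the optimal number of samples for $\E\|\hat x-\xs\|^2\le\epsilon R^2$ under interpolation is
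\[
\Theta\bigl(\kappa^{2p/(3p-2)}+\kappa\log(1/\epsilon)\bigr).
\]
\end{corollary}

\textbf{Discussion.} For $p=1$, the convex trade-off is the one that constant-stepsize SGD already achieves, so adaptivity gives no worst-case gain. For $p\ge2$, the choice $K=T$ gives the rates of SPS under interpolation and the rate $1/\sqrt T$ otherwise, without logarithmic factors. The lower bound uses $n=2T$ and sampling access. It does not constrain the variance-reduced methods of~\cite{js}, which read every component.

\section{Conclusion and future work}

Robustness costs a polynomial factor in the condition number for the families of stepsizes to which AdaSPS and AdaSLS belong. AdaSLS pays exactly the price of its family. The guarantee of AdaSPS can be improved from $\kappa^2$ to $\kappa^{3/2}$ within its family, and no further. Without bounded iterates, every sampling algorithm pays a polynomial price unless the guarantee may depend on the second moment of the losses.

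Three questions remain. Definition~\ref{def:rule} bounds the average suboptimality, as the proofs in~\cite{js} do, and we have not treated rules that control only $f(\bar x_T)$. DistSPS uses a distance, and we do not know whether loss values and gradient norms alone suffice for $\kappa^{3/2}$. Finally, Algorithm~\ref{alg} uses separate runs, and it would be useful to attain its trade-off along one SGD trajectory.

\appendix
\numberwithin{equation}{section}

\section{Technical Preliminaries}

\subsection{Basic inequalities}

We write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. A non-negative, convex, $L$-smooth function $f_i$ satisfies~\cite[Theorem 2.1.5]{nesterov}
\begin{equation}\label{eq:self}
\|\nabla f_i(x)\|^2\le2Lf_i(x),\qquad 0\le f_i(y)-f_i(x)-\lin{\nabla f_i(x),y-x}\le\tfrac L2\|y-x\|^2 .
\end{equation}
Under interpolation, $f_i(\xs)=0$ and $\nabla f_i(\xs)=0$, so
\begin{equation}\label{eq:coco}
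\max\bigl\{f_i(x),\ \|\nabla f_i(x)\|^2/L\bigr\}\le\lin{\nabla f_i(x),x-\xs}.
\end{equation}
If $f$ is $\mu$-strongly convex, then $\lin{\nabla f(x),x-\xs}\ge\mu\|x-\xs\|^2$.

\subsection{Useful Lemmas}

The first lemma records standard bounds for SGD.

\begin{lemma}\label{lem:sgd}
Let $L=1$, $V=R^2+2\sigma_1^2$, and let $u,v$ be as in Algorithm~\ref{alg}. Then $\E[f(u)-f^\star]\le V/\sqrt T$ and $\E\|u-\xs\|^2\le V$. Under interpolation, $u$ and $v$ lie within distance $R$ of $\xs$, and
\[
\E\|v-\xs\|^2\le e^{-T/\kappa}R^2,\qquad\E f(v)\le e^{-T/\kappa}R^2/T,
\]
where $\kappa=\infty$ if $f$ is only convex.
\end{lemma}
\begin{proof}
For $\eta=T^{-1/2}\le1/2$, convexity and~\eqref{eq:self} give
\[
\E\|x_{t+1}-\xs\|^2\le\E\|x_t-\xs\|^2-\eta\,\E[f(x_t)-f^\star]+2\eta^2\sigma_1^2 .
\]
Summing and using Jensen's inequality proves the bounds on $u$. Under interpolation, \eqref{eq:coco} gives $\|x_{t+1}-\xs\|^2\le\|x_t-\xs\|^2-\eta\lin{g_t,x_t-\xs}$ for $\eta\le1$, so the distance never increases. For $\eta=1$, taking expectations gives $\E\|x_T-\xs\|^2\le e^{-T/\kappa}R^2$ and $\sum_{t=T}^{2T-1}\E f(x_t)\le\E\|x_T-\xs\|^2$. Jensen's inequality finishes the proof.
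\end{proof}

\begin{lemma}\label{lem:rec}
Let $\beta_t\in[0,1/2]$, $b_0=0$ and $b_{t+1}=(1-\beta_t)^2b_t+\beta_t^2$. Then
\[
\sum_{t<T}\beta_t\le4\sum_{t=1}^Tb_t+4+\log(T+1).
\]
\end{lemma}
\begin{proof}
By induction $b_t\le1$. Put $a_t=b_t+1/T$, so that $a_{t+1}\ge(1-\beta_t)^2a_t+\beta_t^2$. We use $(\beta_t-2a_{t+1})^2\ge0$, then $1-s\le-\log s$, and $-2\log(1-\beta_t)\le3\beta_t$:
\[
4\beta_t-4a_{t+1}\le\frac{\beta_t^2}{a_{t+1}}\le1-\frac{(1-\beta_t)^2a_t}{a_{t+1}}\le3\beta_t+\log\frac{a_{t+1}}{a_t}.
\]
Sum over $t<T$ and note that $a_T/a_0\le T+1$.
\end{proof}

\begin{lemma}\label{lem:dev}
Let $\bar X$ be the average of $T$ i.i.d.\ variables in $[0,a]$ with mean $b$. Then $\E(b-2\bar X)^+\le a/T$.
\end{lemma}
\begin{proof}
For $b>0$, we have $(b-2\bar X)^+\le(b-\bar X)^2/b$, and the variance of $\bar X$ is at most $ab/T$. The case $b=0$ is trivial.
\end{proof}

The next lemma shows that doubling the negative terms of a centered sum reduces its upper deviations from order $\sqrt T$ to order $T^{1/q}$.

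\begin{lemma}\label{lem:offset}
Let $Z,Z_1,\dots,Z_T$ be i.i.d.\ with mean zero, and let $q\in[2,\infty]$. Then
\[
\Bigl\|\Bigl(\sum_{t=1}^T(Z_t^+-2Z_t^-)\Bigr)^+\Bigr\|_{L^2}\le5\,T^{1/q}\|Z\|_{L^q}.
\]
\end{lemma}
\begin{proof}
By scaling, assume $T^{1/q}\|Z\|_{L^q}=1$. Let $Y_t$ be $Z_t$ clipped to $[-1,1]$, and let $O_t=|Z_t|\mathbf 1\{|Z_t|>1\}$. Then $\E O_t\le\E O_t^2\le1/T$, and
\[
\sum_t(Z_t^+-2Z_t^-)\le\Sigma+\sum_tO_t,\qquad\text{where }\Sigma=\sum_t(Y_t^+-2Y_t^-).
\]
Independence gives $\E(\sum_tO_t)^2\le2$. For $y\in[-1,1]$ we have $e^{(y^+-2y^-)/4}\le1+y/3$, because this holds at $-1,0,1$ and the left side is convex on each of the two subintervals. Also $\E Y_t\le\E O_t\le1/T$. Hence $\E e^{\Sigma/4}\le e^{1/3}$. Since $(s^+)^2\le64e^{-2}e^{s/4}$, we get $\|\Sigma^+\|_{L^2}\le8e^{-5/6}<3.5$. Finally, $3.5+\sqrt2<5$.
\end{proof}

\section{Proofs of main results}\label{sec:proofs}

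\subsection{Proof of Theorem~\ref{thm:ls}}\label{sec:pf-ls}

\textbf{Step 1: components with constant slope.}
Fix two convex $C^2$ functions $h:[0,\infty)\to[0,\infty)$ and $\Psi:\R\to[0,\infty)$ such that
\begin{gather*}
h(s)=s^2\text{ near }0,\qquad h'=1\text{ on }[1,20],\qquad h''=1\text{ on }[21,\infty),\\
\Psi=0\text{ on }(-\infty,0],\qquad\Psi'=1\text{ on }[1,\infty).
\end{gather*}
Then $s-1\le h(s)\le s$ on $[0,20]$. There are absolute constants $0<a_0\le1\le a_1$ with $a_0\le h'(s)/s\le a_1$ and $h''\le a_1$.

Let $m\ge2$, to be chosen later. No constant below depends on $m$. Let $n=2m$, let $\zeta_1,\dots,\zeta_n$ be the points $\pm2e_1,\dots,\pm2e_m$ of $\R^{m+1}$, and put
\[
s_i(z)=h(\|z-\zeta_i\|),\qquad S=\frac1n\sum_is_i .
\]
With $d_i=\|z-\zeta_i\|$, the Hessian of $s_i$ has the radial eigenvalue $h''(d_i)$ and the tangential eigenvalue $h'(d_i)/d_i$. So $s_i$ is convex and $a_1$-smooth.

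We claim that $S$ is $\lambda$-strongly convex with $\lambda=2a_0/625$. If $\|z\|\ge23$, then every $d_i\ge21$ and $\nabla^2s_i\succeq a_0I$. Otherwise every $d_i\le25$. For a unit vector $e$, let $P=I-ee^\top$. Keeping only the tangential part and using $\sum_i\zeta_i=0$, we get
\[
e^\top\nabla^2S(z)\,e\ge\frac{a_0}{625}\cdot\frac1n\sum_i\|P(\zeta_i-z)\|^2\ge\frac{a_0}{625}\cdot\frac1n\sum_i\|P\zeta_i\|^2\ge\frac{a_0}{625}\Bigl(4-\frac4m\Bigr)\ge\lambda .
\]

\textbf{Step 2: the two problems.}
For $z,W\in\R^{m+1}$, define
\[
q_i(z,W)=s_i(z)+s_i(W)-6,\qquad Q(z,W)=\frac{\|z\|^2+\|W\|^2}{1000},\qquad F_i=Q+\Psi(q_i-Q).
\]
Thus $F_i$ is a smoothed maximum of $q_i$ and $Q$. With $\Psi'\in[0,1]$ and $\Psi''$ evaluated at $q_i-Q$,
\[
\nabla^2F_i=(1-\Psi')\,\frac I{500}+\Psi'\,\nabla^2q_i+\Psi''\,\nabla(q_i-Q)\nabla(q_i-Q)^\top\succeq\frac{\nabla^2q_i}{500a_1}.
\]
So each $F_i$ is convex, and their average is $\lambda'$-strongly convex with $\lambda'=\lambda/(500a_1)$.

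The factor $\Psi''$ vanishes unless $q_i-Q\le1$. Since $h(s)\ge((s-21)^+)^2/2$, this condition confines $(z,W)$ to a ball of absolute radius, on which $\nabla(q_i-Q)$ is bounded. Hence every $F_i$ is $\Lambda$-smooth for an absolute constant $\Lambda$, which we take to be at least $\max\{10,2a_1\}$. We set $c_0=1/\Lambda$.

Let $W_0=12e_{m+1}$. For $\|z\|\le2$, we have two facts.
\begin{itemize}
\item[(i)] $q_i(z,0)\le4+2-6=0$. Hence $F_i(0,0)=0$ and $\nabla_WF_i(z,0)=0$.
\item[(ii)] If $\|W-W_0\|\le2$, then $\|W-\zeta_i\|\in[10,15]$ and $q_i-Q\ge9-6-0.2>1$. Near such a point, $F_i$ equals $q_i$ plus a fixed constant.
\end{itemize}
Put $\theta^2=\Lambda/(\lambda'\kappa)$. If $c$ is small enough, then $\theta\le1/2$. Put $\nu=\sqrt{1+\theta^2}/\Lambda$ and define
\begin{align*}
\text{(A)}\quad&f_i(z,w)=F_i(z,\theta w)/\Lambda,&&x_0=(0,W_0/\theta),\\
\text{(B)}\quad&\tilde f_i(z)=\nu s_i(z),&&z_0=0 .
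\end{align*}
All components are convex and $1$-smooth with minimum zero. At the starting points, their values are at most $1$ and their gradients have norm $\nu\ge c_0$. By (i) and the choice of $\theta$, problem (A) belongs to $\cI_\kappa$ with $\xs=0$.

In either problem, a step with $\eta\in[0,1]$ replaces $z$ by a convex combination of $z$, $0$ and $\zeta_i$. So the ball $\|z\|\le2$ is invariant, and $z_t$ lies in the span of the centers sampled before time $t$. By symmetry, $0$ minimizes (B). Thus (B) is confined.

In (A), fact (i) and smoothness give $\|\nabla_wf_i(z,w)\|\le\theta^2\|w\|$ for $\|z\|\le2$. Hence $\|w_{t+1}\|\ge(1-\theta^2\eta_t)\|w_t\|$, and on every sample path
\begin{equation}\label{eq:slow}
\|x_T-\xs\|^2\ge\exp\Bigl(-4\theta^2\sum_{t<T}\eta_t\Bigr)R^2 .
\end{equation}

\textbf{Step 3: robustness limits the sum of the stepsizes.}
Let $\eta_t^\circ$ be the stepsizes that the rule produces when every profile is $\gamma\mapsto-\nu^2\gamma$. They depend only on the internal randomness of the rule. Fix $N\ge1$ and take $m=2N^2$. Let $\cE$ be the event that the first $N$ sampled centers lie on distinct coordinate axes. It has probability at least $3/4$ and is independent of $(\eta_t^\circ)$.

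Run the rule on (B). On $\cE$ and for $t<N$, we have $z_t\perp\zeta_{i_t}$, so $\|z_t-\zeta_{i_t}\|\in[2,3]$. A trial step moves straight towards $\zeta_{i_t}$ by $\nu\gamma\le1$ and stays in the region where $h'=1$. The profile is therefore $-\nu^2\gamma$, and $\eta_t=\eta_t^\circ$.

By orthogonality, $b_t=\|z_t\|^2/4$ follows the recursion of Lemma~\ref{lem:rec} with
\[
\beta_t=\frac{\nu\eta_t^\circ}{\|z_t-\zeta_{i_t}\|}\in\Bigl[\frac{\nu\eta_t^\circ}3,\ \frac12\Bigr].
\]
The suboptimality of $z_t$ is at least $2\nu\lambda b_t$. Lemma~\ref{lem:rec} and robustness at horizon $N+1$ give
\[
\frac34\cdot\frac\nu3\,\E\sum_{t<N}\eta_t^\circ\le\frac{2C\sqrt{N+1}}{\nu\lambda}+4+\log(N+1).
\]
Since $\nu\ge1/\Lambda$, there is an absolute constant $c_1$ with $\E\sum_{t<N}\eta_t^\circ\le c_1C\sqrt N$.

\textbf{Step 4: the same stepsizes are used on (A).}
Choose $N=\lfloor(2c_1C\theta^2)^{-2}\rfloor$. If $c$ is small enough, then $N\ge1$ and $N=\Theta(\kappa^2/C^2)$. By Markov's inequality and independence, the event
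\[
\cE'=\cE\cap\Bigl\{\sum_{t<N}\eta_t^\circ\le\theta^{-2}\Bigr\}
\]
has probability at least $3/8$.

Run the rule on (A) and write $W_t=\theta w_t$. We show by induction that on $\cE'$ the first $N$ profiles equal $-\nu^2\gamma$, and that
\[
\|W_t-W_0\|\le\frac{\theta^2}\Lambda\sum_{s<t}\eta_s^\circ\le1\qquad\text{for }t\le N .
\]
Suppose this holds up to time $t<N$. By (ii), a trial step moves $z$ straight towards $\zeta_{i_t}$ by $\gamma/\Lambda$, and moves $W$ straight towards $\zeta_{i_t}$ by $\gamma\theta^2/\Lambda$. The whole segment is covered by (ii), and both distances to $\zeta_{i_t}$ stay in $[1,20]$. The profile is $-\gamma(1+\theta^2)/\Lambda^2=-\nu^2\gamma$. So $\eta_t=\eta_t^\circ$, which completes the induction.

On $\cE'$ and for $T\le N$, the $W$-coordinates of $x_T$ and $\bar x_T$ have norm at least $11$. Hence $\|x_T-\xs\|\ge\frac{11}{12}R$, and $f(\bar x_T)\ge0.1/\Lambda$ because $F_i\ge Q$. This proves the first claim. If the rule is non-increasing, then on $\cE'$ we have $\sum_{t<T}\eta_t\le\theta^{-2}(1+T/N)$ for all $T$. By~\eqref{eq:slow},
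\[
\E\|x_T-\xs\|^2\ge\tfrac38e^{-4}e^{-4T/N}R^2,
\]
which proves the second claim.\qed

\subsection{Proof of Theorem~\ref{thm:mono}}

\textbf{Step 1: the two problems.}
Let $\theta=\sqrt{2/\kappa}$, which is at most $1/6$ if $c$ is small. Let $y_0=1/\theta$ and $J=[y_0-2,y_0+2]$. Both problems start at $(z,y)=(0,y_0)$ and have components indexed by $\xi\in\{-1,1\}$:
\[
\text{(A)}\quad f_\xi(z,y)=\tfrac14(\xi z+\theta y)^2,\qquad\qquad
\text{(B)}\quad\tilde f_\xi(z,y)=f_\xi(z,y)+\tfrac14\dist(y,J)^2 .
\]
The components are convex with minimum zero, and their smoothness constants are at most $(1+\theta+\theta^2)/2\le1$. Both problems are normalized. The objective of (A) is $(z^2+\theta^2y^2)/4$, so (A) belongs to $\cI_\kappa$ with $\xs=0$ and $R=y_0$.

Let $\Pi_J$ be the projection onto $J$. A step on (B) reads
\[
z'=\Bigl(1-\frac\eta2\Bigr)z-\frac\eta2\,\xi\theta y,\qquad
y'=y-\frac\eta2(y-\Pi_Jy)-\frac{\eta\theta}2(\xi z+\theta y).
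\]
Consider the box $\cX=[-2,2]\times[y_0-3,y_0+3]$, on which $1/2\le\theta y\le2$. Starting in $\cX$, we have $|z'|\le2$. The map $y\mapsto y-\frac\eta2(y-\Pi_Jy)$ is increasing and moves both endpoints $y_0\pm3$ inwards by $\eta/2$. The last term of $y'$ has size at most $2\theta\eta\le\eta/2$. So $\cX$ is invariant.

The objective of (B) is $z^2/4$ plus a function of $y$. Its minimizer $(0,(y_0-2)/(1+\theta^2))$ lies in $\cX$. Thus (B) is confined, and robustness gives
\begin{equation}\label{eq:z}
\E\sum_{t<N}z_t^2\le4C\sqrt N\qquad\text{for all }N\ge1 .
\end{equation}

\textbf{Step 2: the stepsizes on (B) are small.}
The stepsize $\eta_t$ may depend on $\xi_t$, so we argue on sample paths. Write $z_{t+1}=z_t-\eta_tU_t$ with $U_t=(z_t+\xi_t\theta y_t)/2$. Then $U_t^2\ge\frac1{32}-\frac14z_t^2$, and for $\eta_t>0$
\[
\eta_tU_t^2=\frac{z_{t+1}^2-z_t^2}{\eta_t}+z_t^2+\xi_t\theta y_tz_t .
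\]
The times $t<N$ with $\eta_t\ge N^{-1/2}$ form an initial segment $\{0,\dots,k-1\}$, possibly empty. Since $1/\eta_t$ is non-decreasing, summation by parts bounds $\sum_{t<k}(z_{t+1}^2-z_t^2)/\eta_t$ by $z_k^2/\eta_{k-1}\le4\sqrt N$ when $k\ge1$. Using $\eta_t\le1$, we obtain
\[
\frac1{32}\sum_{t<k}\eta_t\le4\sqrt N+\frac54\sum_{t<N}z_t^2+\max_{j\le N}\Bigl|\sum_{t<j}\xi_t\theta y_tz_t\Bigr| .
\]
The last sum is a martingale with increments bounded by $4$. By Doob's inequality, the maximum has expectation at most $8\sqrt N$. The remaining stepsizes sum to at most $\sqrt N$. With~\eqref{eq:z},
\[
\E\sum_{t<N}\eta_t\le\bigl(1+32(12+5C)\bigr)\sqrt N\le545\,C\sqrt N .
\]
Choose $N=\lfloor(2180\,C\theta)^{-2}\rfloor$. If $c$ is small, then $N\ge1$ and $N=\Theta(\kappa/C^2)$. By Markov's inequality, the event $\cE=\{\sum_{t<N}\eta_t\le1/(2\theta)\}$ has probability at least $1/2$.

\textbf{Step 3: transfer to (A).}
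Couple the two runs through the same signs and the same internal randomness. While $y_t\in J$, a step on (B) changes $y$ by at most $2\theta\eta_t$. On $\cE$, induction gives $|y_t-y_0|\le1$ for $t\le N$. All observed balls and segments then lie in $\R\times J$, where the problems agree. So the runs coincide for $N$ steps. Since the rule is non-increasing, its stepsizes on (A) satisfy
\[
\sum_{t<T}\eta_t\le\frac{1+T/N}{2\theta}\qquad\text{for all }T,\text{ on }\cE .
\]

On (A), the convex cone $\{|z|\le\theta y\}$ contains $x_0$ and is invariant. Indeed, a step moves a point of the cone a fraction $\eta(1+\theta^2)/2\le1$ of the way to its projection onto the line $\xi z+\theta y=0$. That projection has second coordinate at least $(1-2\theta^2)y\ge0$, so it lies in the cone. Within the cone, $y_{t+1}\ge(1-\theta^2\eta_t)y_t$. Therefore, on $\cE$,
\[
y_T\ge y_0\exp\Bigl(-2\theta^2\sum_{t<T}\eta_t\Bigr)\ge y_0\exp\bigl(-\theta-\theta T/N\bigr)\qquad\text{for all }T .
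\]
We have $\theta/N=\Theta(C^2\kappa^{-3/2})$. Both claims follow from $\|x_T-\xs\|\ge y_T$ and $f(z,y)\ge\theta^2y^2/4$.\qed

\subsection{Proof of Theorem~\ref{thm:dist}}

By~\eqref{eq:self}, the Polyak term in the stepsize is always at least $1/(2L)$. Initial iterations with $G_t=0$ do not move the iterate and contribute nothing to the pathwise sums below.

\textbf{Part (a).} We follow the proof of~\cite[Theorem 1]{js}. The stepsizes are non-increasing, $1/\eta_{T-1}\le2L+\sqrt{G_{T-1}}/r$, and $r_t\le\max\{r,D\}\le r+D^2/(2r)$. Also $\sum_{t<T}\|g_t\|^2/\sqrt{G_t}\le2\sqrt{G_{T-1}}$. Expanding $\|x_{t+1}-\xs\|^2$ and summing by parts gives
\[
\sum_{t<T}\lin{g_t,x_t-\xs}\le\frac{D^2}{2\eta_{T-1}}+\frac12\sum_{t<T}\eta_t\|g_t\|^2\le LD^2+\tau\sqrt{G_{T-1}} .
\]
Let $A=\sum_{t<T}\E[f(x_t)-f^\star]$. By~\eqref{eq:self}, $\E G_{T-1}\le2L(A+T\sigma_1^2)$. Convexity and Jensen's inequality give
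\[
A\le LD^2+\tau\sqrt{2LA}+\tau\sigma_1\sqrt{2LT}.
\]
The claim follows from $\tau\sqrt{2LA}\le A/2+L\tau^2$ and $D\le\tau/2$.

\textbf{Part (b).} The Polyak term and~\eqref{eq:coco} give $\eta_t\|g_t\|^2\le\lin{g_t,x_t-\xs}$. Hence
\begin{equation}\label{eq:fejer}
\|x_{t+1}-\xs\|^2\le\|x_t-\xs\|^2-\eta_t\lin{g_t,x_t-\xs}.
\end{equation}
In particular, $\|x_t-\xs\|\le R$ and $\|g_t\|\le LR$. Summing~\eqref{eq:fejer} and using~\eqref{eq:coco} and monotonicity,
\[
\frac{\eta_tG_{t-1}}L\le R^2-\|x_t-\xs\|^2\le2R\,\|x_t-x_0\|\le2Rr_t .
\]
Suppose the minimum that defines $\eta_t$ is attained by $r_t/\sqrt{G_t}$. Then $G_t\le2LR\sqrt{G_t}+L^2R^2$, so $\sqrt{G_t}\le3LR$ and $\eta_t\ge r/(3LR)$. By induction, $\eta_t\ge1/(L\Gamma')$ for all $t$.

The inner product in~\eqref{eq:fejer} is non-negative, so we may replace $\eta_t$ by this constant and then take expectations:
\[
\E\|x_{t+1}-\xs\|^2\le\E\|x_t-\xs\|^2-\frac1{L\Gamma'}\,\E\lin{\nabla f(x_t),x_t-\xs}.
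\]
Summing gives the convex bound. Strong convexity gives the linear rate.\qed

\subsection{Proof of Theorem~\ref{thm:all} and Corollary~\ref{cor:proj}}

By scaling, let $L=1$. Let $n=2T$. Form a second problem by replacing $f_n$ with $\frac12(x+(n-1)R/\kappa)^2$. Its objective has derivative zero at $x_0=0$ and curvature at least $1/\kappa$. By Minkowski's inequality, its noise satisfies
\[
\sigma_p^2\le\frac{R^2}{2\kappa}+n^{-1/p}\,\frac{n^2R^2}{2\kappa^2}\le\bar\sigma^2:=\frac{R^2}{2\kappa}\Bigl(1+\frac{4T^{2-1/p}}\kappa\Bigr).
\]
Let $\cE$ be the event that index $n$ is never sampled. It has probability at least $1/2$. Given $\cE$, the output has the same law on both problems. On the second problem, robustness gives
\[
\frac12\cdot\frac{\E[\hat x^2\mid\cE]}{2\kappa}\le\delta\bar\sigma^2,\qquad\text{so}\qquad
\E[\hat x^2\mid\cE]\le2\delta\Bigl(1+\frac{4T^{2-1/p}}\kappa\Bigr)R^2\le\frac{R^2}4 .
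\]
By the triangle inequality, $\E[(\hat x-R)^2\mid\cE]\ge R^2/4$. Multiplying by the probability of $\cE$ proves the theorem.

For the corollary, take $p=1$ and $\kappa=64\delta T$, and choose $R$ so that $\bar\sigma=1$. The argument above then uses only the assumed guarantee. We have $R^2=2\kappa/(1+\frac1{16\delta})\le2048\,\delta^2T$, and the suboptimality is at least $R^2/(16\kappa)\ge\delta$.\qed

\subsection{Proof of Theorem~\ref{thm:alg}}

By scaling, let $L=1$. We write $\hat f=\hat f_1$ and say that a test passes if its inequality in Algorithm~\ref{alg} holds.

\textbf{Part (a).} Condition on $u$ and $v$. Let $\pi$ be the conditional probability that one test passes, and let $b=f(v)-f^\star$. The tests are conditionally independent, so
\begin{equation}\label{eq:split}
\E[f(\hat x)-f^\star]\le\E[f(u)-f^\star]+\E[\pi^2b].
\end{equation}
To bound $\pi^2b$ we may assume that $\ell=\|v-\xs\|>0$. Define
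\[
Z_i=\frac{\lin{\nabla f_i(\xs),\xs-v}}\ell,\qquad B_i=f_i(v)-f_i(\xs)+\ell Z_i .
\]
For a uniform index $i$, the variable $Z_i$ has mean zero and $B_i$ has mean $b$. By~\eqref{eq:self}, $Z_i^2\le2f_i(\xs)$ and $0\le B_i\le\ell^2/2$. Since $B_i$ and $f_i(\xs)$ are non-negative, $\ell Z_i^-\le f_i(v)$. Therefore
\begin{equation}\label{eq:onesided}
\ell(Z_i^+-2Z_i^-)=\ell Z_i-\ell Z_i^-\ge B_i+f_i(\xs)-2f_i(v).
\end{equation}
Let $\bar B$ be the average of $B_i$ over the first validation sample. Let $\Xi$ be the positive part of the average of $Z_i^+-2Z_i^-$ over that sample. Lemma~\ref{lem:offset} with $q=2p$ gives
\begin{equation}\label{eq:xi}
\E[\Xi^2\mid u,v]\le50\,\sigma_p^2\,T^{1/p-2}.
\end{equation}

If the first test passes, averaging~\eqref{eq:onesided} gives $\bar B+\|v-u\|^2/K\le\ell\,\Xi+\hat f(u)-\hat f(\xs)$. We have $\|v-u\|^2\ge\ell^2/2-\|u-\xs\|^2$ and $\ell\,\Xi\le\ell^2/(4K)+K\Xi^2$. So passing implies
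\[
\bar B+\frac{\ell^2}{4K}\le H:=K\Xi^2+\bigl(\hat f(u)-\hat f(\xs)\bigr)^++\frac{\|u-\xs\|^2}K .
\]
Let $\bar H=\E[H\mid u,v]$. Since $\bar B$ and $H$ are non-negative, $\pi\ell^2\le4K\bar H$. Also $b\le2\bar B+(b-2\bar B)^+$, so Lemma~\ref{lem:dev} gives $\pi b\le2\bar H+\ell^2/(2T)$. The second test supplies one more factor $\pi$, which controls the last term. As $K\le T$,
\begin{equation}\label{eq:two}
\pi^2b\le2\bar H+\frac{\pi\ell^2}{2T}\le4\bar H .
\end{equation}

It remains to bound $\E H$. The difference $f_i(u)-f_i(\xs)$ is the sum of a non-negative term with mean $f(u)-f^\star$ and the term $\lin{\nabla f_i(\xs),u-\xs}$. The latter has mean zero and variance at most $2\sigma_1^2\|u-\xs\|^2$. With $V=R^2+2\sigma_1^2$, Lemma~\ref{lem:sgd} yields
\[
\E\bigl(\hat f(u)-\hat f(\xs)\bigr)^+\le\frac V{\sqrt T}+\sqrt{\frac{2\sigma_1^2V}T}\le\frac{2V}{\sqrt T}.
\]
With~\eqref{eq:xi} and $K\ge\sqrt T$, we get $\E H\le50K\sigma_p^2T^{1/p-2}+3V/\sqrt T$. Inserting this in~\eqref{eq:two} and~\eqref{eq:split} proves (a).

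\textbf{Part (b).} Under interpolation, $\|v-u\|\le2R$ and $0\le f_i(u)\le R^2/2$. If the first test fails, then
\[
f(u)\le2\hat f(u)+\bigl(f(u)-2\hat f(u)\bigr)^+\le4\hat f(v)+\frac{8R^2}K+\bigl(f(u)-2\hat f(u)\bigr)^+ .
\]
By Lemmas~\ref{lem:sgd} and~\ref{lem:dev}, the right side has expectation at most $4.5R^2/T+8R^2/K$. The same holds for the second test. Adding both contributions to $\E f(v)\le R^2/T$ proves (b).

\textbf{Part (c).} Let $a=\|u-\xs\|^2\le R^2$. Given $u$ with $a>0$, the variables $2f_i(u)/a$ lie in $[0,1]$ and have mean at least $1/\kappa$. By the multiplicative Chernoff bound, $\hat f(u)\ge a/(4\kappa)$ except with probability $e^{-T/(8\kappa)}$. If this inequality holds and the first test fails, then $K\ge16\kappa$ gives
\[
\frac a{4\kappa}\le2\hat f(v)+\frac{a+\|v-\xs\|^2}{8\kappa},\qquad\text{that is,}\qquad a\le16\kappa\hat f(v)+\|v-\xs\|^2 .
\]
By Lemma~\ref{lem:sgd} and $16\kappa\le T$, the last expression has expectation at most $2e^{-T/\kappa}R^2$. Summing over the two tests and adding $\E\|v-\xs\|^2$, we obtain
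\[
\E\|\hat x-\xs\|^2\le\bigl(5e^{-T/\kappa}+2e^{-T/(8\kappa)}\bigr)R^2 ,
\]
which proves (c).\qed

\subsection{Proof of Corollary~\ref{cor:opt}}

We first recall a standard bound that needs no robustness. Let $x_0=0$, $f_1(x)=\frac L2(x\pm R)^2$ and $f_2=\dots=f_n=0$. These two problems are interpolated with condition number $n$. Unless $f_1$ is sampled, the output does not depend on the sign. For one of the signs, therefore,
\begin{equation}\label{eq:std}
\E|\hat x-\xs|^2\ge(1-1/n)^TR^2 .
\end{equation}

\textbf{Part (a).} With $n=2T$, \eqref{eq:std} gives suboptimality at least $LR^2/(8T)$. Theorem~\ref{thm:all} with $\kappa=64\delta T^{2-1/p}$ gives at least $LR^2/(1024\,\delta T^{2-1/p})$. Together they prove the lower bound. For the upper bound, $K\in[\sqrt T,T]$ and $\sigma_1\le\sigma_p$, so Theorem~\ref{thm:alg}(a) and (b) apply.

\textbf{Part (b).} With $n=\lfloor\kappa\rfloor$, \eqref{eq:std} shows that $T\ge\frac\kappa4\log(1/\epsilon)$ samples are necessary. Then $T\ge256C^2$, so $\delta=C/\sqrt T\le1/16$. Theorem~\ref{thm:all} now forces $\kappa<64\,CT^{3/2-1/p}$, that is, $T>(\kappa/(64C))^{2p/(3p-2)}$.

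Conversely, run Algorithm~\ref{alg} with $K=\min\{T,T^{3/2-1/p}\}$. It uses at most $5T$ samples and is $(226/\sqrt T,p)$-robust. By Theorem~\ref{thm:alg}(c), it reaches the required accuracy once
\[
T\ge\max\bigl\{16\kappa,\ (16\kappa)^{2p/(3p-2)},\ 8\kappa\log(7/\epsilon)\bigr\}.
\]
This matches the lower bound.\qed

\end{document}
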